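\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gtrue}{\mathcal{G}_{\mathrm{true}}}
\newcommand{\Gguess}{\mathcal{G}_{\mathrm{guess}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\und}{\mathrel{\rule[.5ex]{1.8ex}{.45pt}}}
\newcommand{\NAM}{\mathtt{NAM}}
\newcommand{\NVA}{\mathtt{NVA}}
\DeclareMathOperator{\pa}{Pa}
\DeclareMathOperator{\an}{An}
\DeclareMathOperator{\de}{De}
\DeclareMathOperator{\possde}{PossDe}
\DeclareMathOperator{\cn}{Cn}
\DeclareMathOperator{\posscn}{PossCn}
\DeclareMathOperator{\forb}{Forb}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
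\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\title{Verifying Adjustment Sets by Reachability:\\ A Short Proof for DAGs and CPDAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing two causal graphs by the adjustment formulas they suggest takes one validity
check for every treatment and outcome. Henckel, W\"urtzen, and Weichwald showed that a
single linear-time graph search performs the checks for all outcomes at once, both in
directed acyclic graphs and in completed partially directed acyclic graphs. For graphs with
$p$ nodes and $m$ edges, their parent and ancestor adjustment distances can therefore be
computed in $O(p(p+m))$ time and their Oset adjustment distance in $O(p^2(p+m))$ time. We
give a short proof of this result, including the walk-based adjustment criterion behind it
and the correctness of the original algorithm. We state the criterion for the walks that the
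search actually follows. One shortest-walk argument then replaces the separate development
of d-separation for equivalence classes. The criterion needs only one property of the graph:
$A\to B\und C$ implies $A\to C$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Covariate adjustment recovers a causal effect from observational data only if the right
covariates are chosen. When the causal structure is given as a directed acyclic graph (DAG),
or up to Markov equivalence as a completed partially directed acyclic graph (CPDAG), the
valid choices are described by the generalized adjustment criterion
\citep{shpitser2010,perkovic2018}. The criterion can also be used to score a learned graph:
derive an adjustment set from it for each treatment and outcome, and count how many of these
sets fail in the true graph. This leads to the structural intervention distance
\citep{peters2015} and to the adjustment identification distances (AIDs) of
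\citet{henckel2024}.

The main result of \citet[Section~6 and Appendix~D]{henckel2024} is that these counts are
cheap to obtain. Given treatments $\bT$ and covariates $\bZ$, one reachability algorithm
finds in linear time all outcomes for which $\bZ$ is invalid. The difficulty lies in proving
this algorithm correct. The criterion speaks of definite-status paths and of a forbidden set
that depends on the outcome. The algorithm follows walks, cannot tell whether they are of
definite status, and does not know the outcome.

The literature has two ways of dealing with definite status. The first stays in the CPDAG.
\citet{henckel2024} translate the criterion into one about definite-status walks, using a
lemma on forbidden nodes from \citet{henckel2022}. Five further lemmas then treat
d-separation: they relate paths in the CPDAG to the DAGs it represents, relate these paths to
walks, verify a non-local rule table, and show that two successive relaxations of the table
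leave its output unchanged. Finally, a walk status is added to the relaxed search. Closely
related are the almost-definite-status walks of \citet{zander2016,zander2020}, which contain
neither $\to V\und$ nor $\und V\gets$. \citet{wienobst2025} use the description of
d-separation by such walks to verify adjustment sets in CPDAGs with rule tables, and they
re-implement the Parent-AID in the same framework.

The second way passes to one DAG in the equivalence class.
\citet[Lemma~10]{perkovic2018} show that the blocking condition may be checked in any such
DAG once the other two conditions of the criterion hold, and \citet{zander2026} work with a
single member of the class for front-door adjustment. For our problem this route needs the
proof of the transfer lemma, an algorithm that constructs the DAG, and still a walk criterion
for DAGs. It also does not by itself justify the search on the CPDAG.

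\paragraph{Contribution.}
We prove the result of \citet{henckel2024} in full: the walk criterion for arbitrary
treatment and outcome sets (Theorem~\ref{thm:criterion}), the correctness and linear runtime
of their algorithm (Theorem~\ref{thm:search}), and the bounds for all three distances
(Theorem~\ref{thm:distances}). The idea is to work from the start with all walks that avoid
the single pattern $\und V\gets$. This is a local condition, so the search is correct by
construction. The class is also large enough to survive the cuts that we make. If $\bZ$
contains no forbidden node, a shortest unblocked non-causal walk in the class is therefore
already a definite-status path. The five d-separation lemmas, the auxiliary lemma on forbidden
nodes, and the transfer to a DAG all become unnecessary. Compared with DAGs, CPDAGs cost one
short lemma on shortcuts and two further uses of property~\eqref{eq:meek} below.

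Several ingredients are not new. Round trips from a collider to $\bZ$ are the usual way to
pass from paths to walks \citep{shachter1998,koster2002}.
\citet[Section~3]{perkovic2018} point out that in a DAG a forbidden node opens a non-causal
walk. Obtaining definite status from minimality goes back at least to \citet{zhang2006}.
Restarting a walk at a treatment node, the moves of the search, and carrying a status along
the walk are taken from \citet{henckel2024}. We contribute the direct argument that joins
these pieces, in particular the two cuts in Lemma~\ref{lem:shortest} and the treatment of
forbidden nodes in Lemma~\ref{lem:trips}.

\section{Preliminaries}\label{sec:prelim}

We consider simple graphs with directed ($\to$) and undirected ($\und$) edges, stored as
adjacency lists. Every CPDAG satisfies
\begin{equation}\label{eq:meek}
A\to B\und C \quad\Longrightarrow\quad A\to C
\end{equation}
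\citep[Lemma~1]{meek1995}. So does every DAG, as it has no undirected edges. Throughout,
$\bT$, $\bY$, and $\bZ$ are pairwise disjoint node sets.

\paragraph{Walks and paths.}
A \emph{walk} is a sequence $(V_0,\dots,V_k)$ in which consecutive nodes are joined by an
edge. It is a \emph{path} if no node repeats. Read from $V_0$ to $V_k$, each edge has one of
the \emph{types} $\to$, $\und$, and $\gets$. We call the first two \emph{forward} and the
third \emph{backward}. A walk is \emph{directed} if all its edges have type $\to$,
\emph{possibly directed} if all are forward, and \emph{non-causal} if one is backward. A walk
from $\bT$ is \emph{proper} if $V_i\notin\bT$ for all $i\geq1$. The descendants
$\de(\cdot)$ and possible descendants $\possde(\cdot)$ of a node or set are the nodes
reachable from it by directed and possibly directed walks, respectively, with length zero
allowed. Parents $\pa(\cdot)$ and ancestors $\an(\cdot)$ refer to directed edges only.

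\paragraph{Colliders and definite status.}
The following terms apply to the positions $0<i<k$ of a walk, so a repeated node may have
several roles. We call $V_i$ a \emph{collider} if $V_{i-1}\to V_i\gets V_{i+1}$ and a
\emph{non-collider} in all other cases. It is of \emph{definite status} if it is a collider,
if $V_{i-1}\gets V_i$, if $V_i\to V_{i+1}$, or if $V_{i-1}\und V_i\und V_{i+1}$ with
$V_{i-1}$ and $V_{i+1}$ distinct and non-adjacent. A walk is of definite status if all these
positions are.

\paragraph{Active and open walks.}
A walk is \emph{active} if none of its non-colliders is in $\bZ$ and each of its colliders
has a descendant in $\bZ$. It is \emph{open} if, in addition, each collider is itself in
$\bZ$. These are the usual meanings of ``not blocked'' for definite-status paths and
definite-status walks, respectively. We apply both terms to arbitrary walks.

\paragraph{Valid adjustment.}
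Let $\posscn(\bT,\bY)$ be the set of nodes outside $\bT$ that lie on a proper possibly
directed path from $\bT$ to $\bY$, and define $\cn(\bT,\bY)$ in the same way with directed
paths. The forbidden set is $\forb(\bT,\bY)=\bT\cup\possde(\posscn(\bT,\bY))$.

\begin{Definition}[Generalized Adjustment Criterion]\label{def:gac}
The set $\bZ$ satisfies the criterion for $(\bT,\bY)$ in $\G$ if
\begin{description}
\item[(Amenability)] no proper possibly directed path from $\bT$ to $\bY$ starts with an
undirected edge,
\item[(Forbidden set)] $\bZ\cap\forb(\bT,\bY)=\emptyset$, and
\item[(Blocking)] no proper definite-status non-causal path from $\bT$ to $\bY$ is active.
\end{description}
\end{Definition}

Two published results give these conditions their causal meaning in a DAG or CPDAG $\G$.
First, $\bZ$ satisfies the criterion if and only if it is a \emph{valid adjustment set}, that
is,
$f(\mathbf{y}\mid\operatorname{do}(\mathbf{t}))
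=\int f(\mathbf{y}\mid\mathbf{t},\mathbf{z})f(\mathbf{z})\,\mathrm{d}\mathbf{z}$
for all densities $f$ compatible with $\G$ \citep[Theorem~5]{perkovic2018}. Second,
$f(y\mid\operatorname{do}(t))$ is identifiable in $\G$ if and only if $(T,Y)$ is
\emph{amenable}, that is, meets the first condition \citep{perkovic2020}. These results are
also the starting point of \citet{henckel2024}. We use them only to read the graphical
conditions as ``valid'' and ``identifiable''. Neither enters the proof of
Theorem~\ref{thm:criterion}.

\section{Walk-Based Adjustment Criterion}\label{sec:criterion}

We certify each failure of the criterion by a single walk.

\begin{Definition}[Admissible Walk and Witness]\label{def:witness}
A walk is \emph{admissible} if no undirected edge on it is directly followed by a backward
edge. A \emph{witness} is a proper admissible walk from $\bT$ to $\bY$ that is
\begin{description}
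\item[(W1)] possibly directed and starts with an undirected edge, or
\item[(W2)] possibly directed and contains a node of $\bZ$, or
\item[(W3)] non-causal and open.
\end{description}
\end{Definition}

\begin{Example}[Repeated Nodes and Admissibility are Needed]
In the DAG $T\to Y\to Z$, the set $\{Z\}$ is invalid for $(T,Y)$. No path is a witness, but
the walk $T\to Y\to Z\gets Y$ is. In the CPDAG with edges $T\to A\gets Y$, $T\to B\gets Y$,
and $A\und B$, the empty set is valid for $(T,Y)$. The walk $T\to A\und B\gets Y$ is
non-causal and open, and it fails to be a witness only because it is not admissible.
\end{Example}

\begin{Theorem}[Witnesses Characterize Invalid Adjustment]\label{thm:criterion}
Let $\G$ be a DAG, a CPDAG, or any other graph that satisfies \eqref{eq:meek}. The following
are equivalent.
\begin{enumerate}
\item[(a)] $\bZ$ satisfies the generalized adjustment criterion for $(\bT,\bY)$.
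\item[(b)] There is no witness.
\item[(c)] There is no witness of kind (W1) or (W2), and no definite-status witness of kind
(W3).
\end{enumerate}
\end{Theorem}

Possibly directed walks and definite-status walks are always admissible. The equivalence of
(a) and (c) is therefore the modified adjustment criterion of
\citet[Appendix~D.1]{henckel2024}, while (b) is the form that a graph search can check. All
proofs are in Appendix~\ref{app:proofs}.

\section{Implementation}\label{sec:implementation}

\subsection{Verifying All Outcomes at Once}

The \emph{signature} of a walk with at least one edge is the tuple $(V,e,u,b,o)$. Here $V$ is
the last node and $e$ is the type of the last edge. The bits $u$, $b$, and $o$ record whether
the first edge is undirected, whether some edge is backward, and whether the walk is open.
Algorithm~\ref{alg:search} lists the signatures of all proper admissible walks from $\bT$. We
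write $[\,\cdot\,]$ for the truth value of a statement.

\begin{algorithm}[ht]
\caption{Find all outcomes that have a witness}\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{Input}: DAG or CPDAG $\G$, disjoint node sets $\bT$ and $\bZ$
\State $R:=$ the set of signatures of the proper one-edge walks from $\bT$
\While{$R$ contains an unmarked signature $(V,e,u,b,o)$}
  \State mark it
  \For{each edge, of type $e'$, from $V$ to a node $W\notin\bT$ with
       $(e,e')\neq({\und},{\gets})$}
    \State $b':=b\vee[e'={\gets}]$
    \State $o':=o\wedge[\,(e,e')=({\to},{\gets})\Leftrightarrow V\in\bZ\,]$
           \label{line:open}
    \State add $(W,e',u,b',o')$ to $R$ if it is new
  \EndFor
\EndWhile
\State $\NAM:=\{V\mid (V,e,u,b,o)\in R \text{ with } u=1 \text{ and } b=0\}$
\State $\NVA:=\bZ\cup\NAM\cup\{V\mid (V,e,u,b,o)\in R\text{ with } b=o\}$
\State \Return $\NAM$ and $\NVA$
\end{algorithmic}
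\end{algorithm}

\begin{Theorem}[Linear-Time Verification]\label{thm:search}
Let $\G$ be a DAG or CPDAG with $p$ nodes and $m$ edges. Algorithm~\ref{alg:search} runs in
$O(p+m)$ time and returns
\begin{align*}
\NAM&=\{Y\notin\bT\mid (\bT,Y)\text{ is not amenable}\},\\
\NVA&=\bZ\cup\{Y\notin\bT\cup\bZ\mid \bZ\text{ is not a valid adjustment set for }(\bT,Y)\}.
\end{align*}
The same holds for Algorithm~3 of \citet{henckel2024}.
\end{Theorem}

\subsection{Calculating the Distances}

We recall the three distances of \citet{henckel2024}.

\begin{Definition}[Adjustment Identification Distances]\label{def:aid}
Let $\Gtrue$ and $\Gguess$ be graphs on the same nodes, each a DAG or a CPDAG. For every
ordered pair $(T,Y)$ of distinct nodes, a strategy reads a claim off $\Gguess$. If $(T,Y)$ is
not amenable in $\Gguess$, the claim is ``not identifiable''. Otherwise, with all sets taken
in $\Gguess$,
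\begin{itemize}
\item the \emph{parent strategy} claims ``adjust for $\pa(T)$'' if $Y\notin\pa(T)$,
\item the \emph{ancestor strategy} claims ``adjust for $\an(T)\setminus\{T\}$'' if
$Y\in\de(T)$,
\item the \emph{Oset strategy} claims ``adjust for $\pa(\cn(T,Y))\setminus\forb(T,Y)$'' if
$Y\in\de(T)$,
\end{itemize}
and each claims ``no effect'' in the remaining case. The claims are judged in $\Gtrue$.
There, ``not identifiable'' is correct if $(T,Y)$ is not amenable, ``no effect'' is correct
if $Y\notin\possde(T)$, and ``adjust for $\bZ$'' is correct if $\bZ$ is valid for $(T,Y)$. The
\emph{Parent-AID}, \emph{Ancestor-AID}, and \emph{Oset-AID} count the incorrect claims of the
respective strategy.
\end{Definition}

\begin{Theorem}[Complexity of the Distances]\label{thm:distances}
If $\Gtrue$ and $\Gguess$ have $p$ nodes and at most $m$ edges each, then the Parent-AID and
the Ancestor-AID can be computed in $O(p(p+m))$ time and the Oset-AID in $O(p^2(p+m))$ time.
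\end{Theorem}

For the first two distances this is $O(p^2)$ if $m=O(p)$ and $O(p^3)$ in general. For the
third it is $O(p^3)$ and $O(p^4)$. Between DAGs the Parent-AID is the structural intervention
distance, so that distance is covered as well.

\section{Discussion}

The runtime bounds above are those of \citet{henckel2024}, and we do not improve them. The
shorter proof shows how little they depend on. Theorem~\ref{thm:criterion} uses neither
acyclicity nor chordality, and it never refers to the DAGs that a CPDAG represents.
Algorithm~\ref{alg:search} therefore decides Definition~\ref{def:gac} in every graph with
property~\eqref{eq:meek}. This includes all chain graphs without an induced subgraph
$A\to B\und C$, such as the interventional essential graphs of \citet{hauser2012}. Adding
arbitrary background knowledge to a CPDAG can destroy \eqref{eq:meek}, and we make no claim
about the resulting graphs.

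\appendix

\section{Proofs}\label{app:proofs}

Appendix~\ref{app:criterion} proves the criterion: two lemmas lead from walks to paths and a
third leads back. Appendix~\ref{app:algorithms} deduces the algorithmic statements.

\subsection{Witnesses and the Adjustment Criterion}\label{app:criterion}

Fix a graph that satisfies \eqref{eq:meek}. If $(V_0,\dots,V_k)$ is a proper possibly
directed walk from $\bT$ to $\bY$, then erasing the loops of $(V_1,\dots,V_k)$ gives a proper
possibly directed path with the same first edge. Hence amenability fails exactly when there
is a witness of kind (W1). Moreover, the set $\bF$ of the second nodes $V_1$ of these walks
satisfies $\bF\subseteq\posscn(\bT,\bY)\subseteq\possde(\bF)$, and so
\begin{equation}\label{eq:forb}
\forb(\bT,\bY)=\bT\cup\possde(\bF).
\end{equation}

\begin{Lemma}[Shortcuts Remove Indefinite Status]\label{lem:shortcut}
A proper admissible walk that is not of definite status can be shortened to a proper
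admissible walk with the same endpoints. The shortening preserves each of the properties
non-causal, active, and open.
\end{Lemma}

\begin{proof}
Let $V_i$ not be of definite status. By admissibility, either $V_{i-1}\to V_i\und V_{i+1}$,
or $V_{i-1}\und V_i\und V_{i+1}$ with $V_{i-1}$ and $V_{i+1}$ equal or adjacent. If
$V_{i-1}=V_{i+1}$, then $i\geq2$ by properness, and we delete $V_{i-1}$ and $V_i$. Otherwise
we delete $V_i$, which is possible because $V_{i-1}$ is joined to $V_{i+1}$ by an edge of the
same type as to $V_i$. For type $\to$ this is \eqref{eq:meek}. For type $\und$, a directed
edge between $V_{i-1}$ and $V_{i+1}$ would by \eqref{eq:meek} make one of them a parent of
$V_i$.

No backward edge is lost, and the node before the gap keeps its edge types. The node
$V_{i+1}$ after the gap was entered by an undirected edge, so it ends the walk or is left by a
forward edge. The new walk is therefore admissible, and every remaining node keeps its role
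as collider, non-collider, or endpoint.
\end{proof}

\begin{Lemma}[A Shortest Non-Causal Walk is a Path]\label{lem:shortest}
Suppose that $\bZ\cap\forb(\bT,\bY)=\emptyset$. Let $w=(V_0,\dots,V_k)$ be shortest among the
proper, admissible, active, non-causal walks from $\bT$ to $\bY$. Then $w$ is a
definite-status path.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:shortcut}, $w$ is of definite status. Suppose that $V_i=V_j$ with $i<j$.
Then $i\geq1$ by properness.

\emph{Case 1: $j=k$ or the edge after $V_j$ is forward.}
Let $w'=(V_0,\dots,V_i,V_{j+1},\dots,V_k)$. The node at the cut ends $w'$ or is left by a
forward edge, so it has the role that $V_j$ has on $w$. Thus $w'$ is proper, admissible, and
active. By minimality it is possibly directed, so the first edge of $w$ is forward and
$V_1\in\bF$. Now follow $w$ from $V_1$ until its first backward edge. By admissibility we stop
at a collider. This collider is a possible descendant of $V_1$ and has a descendant in $\bZ$.
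By \eqref{eq:forb} that descendant is forbidden, a contradiction.

\emph{Case 2: $V_j\gets V_{j+1}$.}
Let $V_h$ be the first child of $V_{j+1}$ on $w$, so that $h\leq i$. The walk
$w'=(V_0,\dots,V_h,V_{j+1},\dots,V_k)$ is proper, non-causal, and shorter than $w$. We reach a
contradiction by showing that it is admissible and active. Edge types change only at $V_h$,
so we may assume $h\geq1$ and consider the edge before $V_h$.
\begin{itemize}
\item It is not undirected, since $V_{h-1}$ would then be an earlier child of $V_{j+1}$ by
\eqref{eq:meek}.
\item If $V_{h-1}\gets V_h$, then $V_h$ is a non-collider on both walks.
\item If $V_{h-1}\to V_h$, then $V_h$ is a collider on $w'$. On the definite-status walk $w$,
an edge $\to$ is never directly followed by an undirected edge. So $w$ runs from $V_h$ along
zero or more edges $\to$ to a collider, which it reaches at position $j$ at the latest. Hence
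$V_h$ has a descendant in $\bZ$.\qedhere
\end{itemize}
\end{proof}

\begin{Lemma}[Round Trips Produce Witnesses]\label{lem:trips}
If $\bZ$ violates the blocking condition or the forbidden set condition, then there is a
witness.
\end{Lemma}

\begin{proof}
A \emph{round trip} along a path follows the path to its end and returns by the same edges. We
insert round trips into a proper path $\pi$ from $\bT$ to $\bY$ to obtain an admissible walk
$w$ that is as in (W2) or (W3), but perhaps not proper.

If blocking fails, let $\pi$ be an active proper definite-status non-causal path. At each of
its colliders, insert the round trip along a shortest directed path to $\bZ$. The resulting
walk $w$ is admissible, non-causal, and open.

If the forbidden set condition fails, then by \eqref{eq:forb} there is a proper possibly
directed path $\pi$ whose second node $N$ has a possible descendant in $\bZ$. We may assume
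that $\pi$ avoids $\bZ$, as otherwise it is a witness. Insert at $N$ the round trip along a
shortest possibly directed path to $\bZ$. By \eqref{eq:meek} this path has no segment
$A\to B\und C$, so the round trip reads
\[
N\und\cdots\und M\to\cdots\to Z\gets\cdots\gets M\und\cdots\und N,
\]
where $Z$ is its only node in $\bZ$ and where $N=M$ or $M=Z$ is allowed. The resulting walk
$w$ is admissible. If $M=Z$, it is possibly directed and contains $Z$. Otherwise $Z$ is its
only collider, and it is non-causal and open.

In both cases we are done if $w$ is proper. If it is not, its last visit to $\bT$ lies
strictly inside the return half of a round trip. The rest of $w$ from this visit is a proper
admissible walk whose first edge is undirected or backward. If this rest is possibly directed,
it is a witness of kind (W1). If it is non-causal, then so is $w$. Then $w$ is open, and the
rest is a witness of kind (W3).
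\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion} (Witnesses Characterize Invalid Adjustment)]
Assume (a). Amenability excludes (W1), and the forbidden set condition excludes (W2) by
\eqref{eq:forb}. A witness of kind (W3) is active, so Lemma~\ref{lem:shortest} would give a
path that violates blocking. This proves (b). Conversely, (b) gives amenability by the absence
of (W1), and the other two conditions by Lemma~\ref{lem:trips}. Finally, (b) and (c) are
equivalent because repeated use of Lemma~\ref{lem:shortcut} turns a witness of kind (W3) into
one of definite status.
\end{proof}

\subsection{Correctness and Runtime of the Algorithms}\label{app:algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:search} (Linear-Time Verification)]
The for-loop ranges over exactly those edges that extend a proper admissible walk with
signature $(V,e,u,b,o)$ to another proper admissible walk, and it computes the signature of
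the extension. By induction, the final $R$ is the set of signatures of all proper admissible
walks from $\bT$. Such a walk is as in (W1) exactly if $u=1$ and $b=0$, which gives the claim
about $\NAM$. If it ends outside $\bZ$, it is as in (W3) exactly if $b=o=1$, and as in (W2)
exactly if $b=o=0$, since possibly directed walks have no colliders. The claim about $\NVA$
now follows from Theorem~\ref{thm:criterion}. Each node has at most $24$ signatures, and
processing one scans the edges at that node once. With $R$ stored in an array and the unmarked
signatures in a queue, the runtime is $O(p+m)$.

Algorithm~3 of \citet{henckel2024} is the same search with two savings that do not affect the
output. It discards signatures with $(b,o)=(1,0)$, which are never reported and whose
extensions again have $(b,o)=(1,0)$. It also forgets $u$ once $b=1$, after which $u$ is
irrelevant. Its five walk statuses are the classes that remain, namely the four values of
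$(u,o)$ with $b=0$ and the class $b=o=1$. Its flag \texttt{blocked} is the negation of the
bracket in line~\ref{line:open}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distances} (Complexity of the Distances)]
Fix $T$. In both graphs, ordinary graph searches give $\pa(T)$, $\an(T)$, $\de(T)$, and
$\possde(T)$, and Algorithm~\ref{alg:search} with $\bZ=\emptyset$ gives the non-amenable
outcomes. This takes $O(p+m)$ time, determines the kind of claim made for each $Y$, and judges
all claims except those of the form ``adjust for $\bZ$''. In those claims $\bZ$ contains
neither $T$ nor $Y$. For the parent and ancestor strategies, $\bZ$ does not depend on $Y$, so
one more run of Algorithm~\ref{alg:search} on $\Gtrue$ judges them all. Summing over $T$ gives
$O(p(p+m))$.

For the Oset strategy we make one run for each pair $(T,Y)$, so it suffices to find the
adjustment set in $\Gguess$ in $O(p+m)$ time. As there are no directed cycles,
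$\cn(T,Y)=(\de(T)\cap\an(Y))\setminus\{T\}$. The set $\bF$ consists of the nodes $N$ with
$T\to N$ or $T\und N$ from which a possibly directed walk avoiding $T$ leads to $Y$. One search
from $Y$ finds $\bF$, and by \eqref{eq:forb} one search from $\bF$ finds $\forb(T,Y)$. A scan
of the edges then gives $\pa(\cn(T,Y))\setminus\forb(T,Y)$. Summing over all pairs gives
$O(p^2(p+m))$.
\end{proof}

\end{document}
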